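# Generalized LFTs Can Be Smaller than Every LFT by a Factor Proportional to the Polynomial Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much can be saved by describing a parameter dependent subsystem matrix with a generalized linear fractional transformation (GLFT) instead of an ordinary LFT. The order of a representation is the dimension of the inverted matrix, and the parameter matrix may have any zero pattern. For polynomial matrices of total degree at most $n$, in an unrestricted number of parameters, the supremum of the ratio between the two minimal orders is shown to lie between $n/700$ and $n$. The upper bound is classical elimination of divisions, and the lower bound is the main result. It is reached by explicit column vectors whose GLFTs repeat only one parameter. One such family has GLFT order at most $n^3+n$ and LFT order $\Theta(n^4)$. The bound covers LFTs with arbitrary feedback loops and cancellations. It also shows that an arbitrarily small change of the nominal parameter value can reduce the minimal LFT order by a polynomial factor. In contrast, a GLFT without repeated parameters saves nothing whenever an LFT exists.

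## I. Introduction

In the analysis of a networked dynamic system (NDS), it is useful to separate the parameters of each subsystem from its fixed dynamics. The standard tool is a linear fractional transformation (LFT). Its order governs the cost of later computations, so many methods have been developed for constructing LFTs of low order [1], [2]. With several parameters, this is a multidimensional realization problem [3], and it is usually hard to prove that a given order cannot be improved.

Hecker and Varga [4] introduced a generalized LFT (GLFT), in which the identity matrix of an LFT is replaced by a possibly singular matrix. Zhou [5] adopts this description for the subsystems of an NDS, on the grounds that it usually leads to smaller matrices. He obtains rank conditions for regularity, controllability and observability in which each unit of order adds one row and one column to a matrix pencil.

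A GLFT can represent a function with a pole at the origin, which an LFT cannot. The comparison is less clear when both representations exist. This suggests the following question.

*If both representations are chosen optimally, how much smaller can the GLFT be?*

Comparing particular constructions cannot answer it, because a lower bound is needed for every LFT. There is also a specific obstacle. A GLFT becomes an LFT of the same order after a generic, arbitrarily small shift of the parameters. Hence no lower bound that is lower semicontinuous in the coefficients, such as the rank of a coefficient matrix, can separate the two orders.

The closest earlier results belong to algebraic complexity. Strassen's elimination of divisions [6], used for determinantal representations in [7], bounds the saving for a polynomial matrix by its degree. Lower bounds for algebraic branching programs, which correspond to LFTs without loops, are proved in [8], [9]. Differences between exact and limiting complexity are studied in [10] for noncommutative trace branching programs, and in [11] for determinantal representations of scalar polynomials. For rational functions of noncommuting variables, the minimal realization order does not depend on the expansion point [12]. To our knowledge, no polynomial separation between GLFT order and LFT order has been published.

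In this paper, we show that Strassen's factor is necessary up to an absolute constant. The examples are column vectors with a growing number of parameters. As in [5], the parameter matrix need not be diagonal. A polynomial gap remains when it is required to be block diagonal, with one repeated scalar and otherwise unrepeated full blocks.

The paper is organized as follows. Section II defines the two orders and collects some elementary facts. Section III gives limits on the saving, and Section IV shows that the degree bound is reached. Section V illustrates the consequence for an observability test, and Section VI concludes. The longer proofs are in the appendix.

The following notation is used. $\mathbb R[\theta]$ is the ring of real polynomials in $\theta$, $e_i$ is the $i$-th unit column vector, and $\mathbf{col}\{\cdot\}$ and $\mathbf{diag}\{\cdot\}$ denote stacked and block diagonal matrices. All dimensions are over $\mathbb R$. For subspaces $\mathcal U$ and $\mathcal V$,
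$$\dim(\mathcal U\mid\mathcal V)=\dim(\mathcal U+\mathcal V)-\dim\mathcal V .$$
This quantity satisfies $\dim(\mathcal U\mid\mathcal W)\le\dim(\mathcal U\mid\mathcal V)+\dim(\mathcal V\mid\mathcal W)$. For a row vector $u$ and a space $\mathcal N$ of matrices, $u\mathcal N=\{uY:Y\in\mathcal N\}$.

## II. Problem Description and Some Preliminaries

Let $F(p)$ be a real rational matrix function of a parameter vector $p$. A GLFT of $F$ is an identity
$$F(p)=D+C\,[\,\Xi-\Delta(p)H\,]^{-1}\Delta(p)\,G . \tag{1}$$
Here $C,D,G,H,\Xi$ are constant real matrices, and $\det[\Xi-\Delta(p)H]\not\equiv0$. Each entry of $\Delta(p)$ is zero or one of the parameters. This matrix may be rectangular, and parameters may be repeated. The *order* of (1) is the dimension of the square matrix $\Xi$. The representation is an LFT if $\Xi=I$.

Denote the least order of a GLFT of $F$ by $g(F)$, and that of an LFT by $\ell(F)$. Clearly $g(F)\le\ell(F)$. With $\Delta=[p_1I\;\;p_2I\;\cdots]$, the products $\Delta H$ and $\Delta G$ can be arbitrary matrices of linear forms. Thus $\ell(F)$ is also the least order of a Fornasini–Marchesini realization.

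**Lemma 1.** *Suppose that $F=D+CM(p)^{-1}N(p)$, where $M$ and $N$ are affine in $p$ and $M(0)$ is invertible. Then $\ell(F)$ is at most the dimension of $M$.*

**Proof.** Put $\omega_0=M(0)^{-1}N(0)$. Then
$$F=D+C\omega_0+C\,[M(0)^{-1}M(p)]^{-1}M(0)^{-1}[N(p)-M(p)\omega_0].$$
Both $I-M(0)^{-1}M(p)$ and $N(p)-M(p)\omega_0$ are linear in $p$. ◇

The next observation is standard in the theory of matrix spaces of bounded rank, and goes back to Flanders [13].

**Lemma 2.** *Let $L$ have maximal rank in a real linear space of linear maps. Then every member $L'$ of this space maps $\ker L$ into $\operatorname{im}L$.*

**Proof.** Suppose that $La=0$ and $L'a\notin\operatorname{im}L$. Let $La_1,\dots,La_\rho$ be a basis of $\operatorname{im}L$. For small $c\ne0$, the vectors $(L+cL')a_i$ and $L'a$ are independent and lie in the image of $L+cL'$. This contradicts maximality. ◇

For a positive integer $n$, let
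$$\mathcal A=\mathbb R[\theta]/(\theta^n).$$
The *valuation* of an element of $\mathcal A$ is the least exponent with a nonzero coefficient. The valuation of zero is $n$.

**Lemma 3.** *Let $\mathcal M$ be a submodule of a direct sum $\bigoplus_i\mathcal M_i$ of $\mathcal A$-modules. If $\mathcal M$ is generated by at most $c$ elements, then $\mathcal M\cap\mathcal M_i\neq0$ for at most $c$ indices $i$.*

**Proof.** The kernel of multiplication by $\theta$ on $\mathcal M$ has dimension $\dim(\mathcal M/\theta\mathcal M)\le c$. Since $\theta$ is nilpotent, each nonzero $\mathcal M\cap\mathcal M_i$ contains a nonzero vector of this kernel. These vectors are independent. ◇

## III. Limits on the Saving of a GLFT

We first note that any saving requires a repeated parameter.

**Theorem 1.** *Assume that the entries of $F$ have a common denominator that does not vanish at $p=0$. If $F$ has a GLFT of order $m$ in which no parameter is repeated, then $\ell(F)\le m$.*

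**Proof.** Fix the parameters on which $F$ does not depend, at values that keep the determinant in (1) nonzero as a polynomial. This gives $F=D+CM^{-1}N$ with $M,N$ affine, and each remaining parameter occurs in a single row of $[M\;\;N]$.

Put $\chi=\det M$. The entries of $\chi F$ are bordered determinants of $M$. Hence they, and $\chi$, have degree at most one in each parameter. Write $\chi=hh'$, where $h$ is the least common denominator of $F$. If $h'$ involved some parameter, then neither $h$ nor $hF$ would involve it, so neither would $F$. Therefore $h'$ is constant and $\chi(0)\ne0$. Lemma 1 applies. ◇

The following bound is Strassen's argument [6], written for LFTs.

**Theorem 2.** *If $F$ is a polynomial matrix of total degree $n\ge1$, then $\ell(F)\le n\,g(F)\le g(F)^2$.*

**Proof.** Take a GLFT of order $g=g(F)$ and a point $p_0$ at which its determinant is nonzero. Lemma 1, applied in the variable $h=p-p_0$, gives
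$$F=F(p_0)+C[I-A(h)]^{-1}B(h),$$
with $A$ and $B$ linear and $A$ of dimension $g$. Comparison of homogeneous parts gives
$$F=F(p_0)+C(\omega_1+\cdots+\omega_n),\qquad \omega_1=B(h),\qquad\omega_{j+1}=A(h)\omega_j .$$
These equations are affine in $p$, and their coefficient matrix has dimension $ng$ and determinant one. Lemma 1 yields $\ell(F)\le ng$.

Finally, the entries of $\det[\Xi-\Delta H]\,F$ have degree at most $g$, so $n\le g$. ◇

## IV. Subsystem Matrices with the Largest Saving

Let $n$ and $w$ be positive integers, and put $k=nw$. Divide the indices $1,\dots,k$ into $n$ levels, the level of $i$ being $\beta(i)=\lceil i/w\rceil$. Define
$$\mathcal Y=\{Y\in\mathbb R^{k\times k}:\;Y_{ij}=0\text{ unless }\beta(i)>\beta(j)\}.$$
The parameters are a scalar $\theta$, the free entries of $Y\in\mathcal Y$, and the entries of $b\in\mathbb R^k$. Since $Y^n=0$, the vector
$$F_{n,w}(\theta,Y,b)=\theta^n(\theta I-Y)^{-1}b=\sum_{j=0}^{n-1}\theta^{\,n-1-j}\,Y^jb \tag{2}$$
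is a homogeneous polynomial of degree $n$. Up to the factor $\theta^n$, it is the steady state gain of a feedforward network of first order units with a common decay rate $\theta$.

For a scalar input $a_0$, the vector $v=F_{n,w}\,a_0$ is determined by
$$a_j=\theta a_{j-1}\quad(1\le j\le n),\qquad 0=-\theta v+Yv+b\,a_n. \tag{3}$$
This is a GLFT with internal vector $\omega=\mathbf{col}\{a_1,\dots,a_n,v\}$ and
$$\Xi=\mathbf{diag}\{I_n,0\},\qquad \Delta=\begin{bmatrix}\theta I_n&0&0&0\\0&\theta I_k&Y&b\end{bmatrix},$$
$$H\omega+Ga_0=\mathbf{col}\{a_0,\dots,a_{n-1},-v,v,a_n\}.$$
Its determinant is $\theta^k$, and $\theta$ is its only repeated parameter.

The main result is the following. Its proof is given in the appendix.

**Theorem 3.** *For all $n\ge1$ and $w\ge n^2$, with $k=nw$,*
$$k\le g(F_{n,w})\le k+n,\qquad\quad \frac{nk}{700}\le\ell(F_{n,w})\le nk+n-1 .$$

Letting $w\to\infty$, or taking $w=n^2$, and using Theorem 2, we obtain the answer to the question of Section I.

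**Corollary 1.** *Over all nonconstant polynomial matrices of total degree at most $n$, in any number of parameters,*
$$\frac n{700}\le\sup_F\frac{\ell(F)}{g(F)}\le n .$$
*Moreover, the family $F=F_{n,n^2}$ has $g(F)\le n^3+n$ and $\ell(F)=\Theta(n^4)=\Theta\big(g(F)^{4/3}\big)$.*

The determinant of (3) is nonzero whenever $\theta\ne0$. Lemma 1 and Theorem 3 therefore show that the minimal LFT order depends strongly on the nominal parameter value.

**Corollary 2.** *Let $w\ge n^2$. For every real $c\neq0$, the vector $F_{n,w}(\theta+c,Y,b)$ has an LFT of order $k+n$. For $c=0$, every LFT has order at least $nk/700$.*

The lower bound holds for every pattern of $\Delta$, so a gap also appears for the block diagonal patterns common in robust control. Let $n$ be a power of two. Repeated bisection of the levels divides the free entries of $Y$ into square full blocks $Y_1,\dots,Y_{n-1}$, whose dimensions add up to $(k/2)\log_2n$. Introduce the outputs of these blocks, and $ba_n$, as additional internal variables in (3). The result is a GLFT of order $n+2k+(k/2)\log_2n$ with
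$$\Delta=\mathbf{diag}\{\theta I_{n+k},\,Y_1,\dots,Y_{n-1},\,b\}.$$

The proof of Theorem 3 rests on three lemmas, which are also proved in the appendix. The main difficulty is that an LFT may multiply the parameters in any order and cancel unwanted terms later. The first lemma shows that, on a large subspace of $\mathcal Y$, any LFT must still reproduce multiplication by $Y$ followed by division by $\theta$.

Let $\mathcal P_d$ be the space of row vectors in $\mathbb R[\theta]^{1\times m}$ of degree at most $d$, with $\mathcal P_{-1}=0$.

**Lemma 4.** *Assume that $F_{n,w}$ has an LFT of order $m-1$, and let $\delta$ be a positive integer. Then there exist*

- *a real $m\times m$ matrix $X$ and a linear map $T:\mathcal Y\to\mathbb R^{m\times m}$,*
- *an $\mathbb R[\theta]$-linear map $\mu:\mathbb R[\theta]^{1\times m}\to\mathcal A^{1\times k}$,*
- *a subspace $\mathcal N\subseteq\mathcal Y$ of codimension at most $m(9n+\delta)$,*
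- *submodules $\mathcal W^0\subseteq\mathcal W^1\subseteq\cdots\subseteq\mathcal W^{8n}$ of $\mathbb R[\theta]^{1\times m}$,*

*with the following properties.*

*(a) The space $\mu(\mathcal W^0\cap\mathcal P_0)$ contains $\theta^{n-1}e_i^T$ for every $i$.*

*(b) If $t<8n$, $q\in\mathcal P_{\delta-1}$ and $f=q(I-\theta X)\in\mathcal W^t$, then for every $Y\in\mathcal N$,*
$$qT(Y)\in\mathcal W^{t+1},\qquad \mu(f)\,Y=\theta\,\mu\big(qT(Y)\big).$$

The second lemma replaces the unstructured space $\mathcal N$ by a full triangular pattern, with a small error. For $J\subseteq\{1,\dots,k\}$, let $\mathcal Y_J$ consist of the $J\times J$ submatrices of the members of $\mathcal Y$. Let $\mathcal A^J$ be the space of row vectors over $\mathcal A$ indexed by $J$.

**Lemma 5.** *Let $\mathcal N\subseteq\mathcal Y$ have codimension at most $kw/64$. Then there are a set $J$ with $|J|\ge7k/8$ and a real $k\times|J|$ matrix $Z$, whose rows in $J$ form the identity, such that*
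$$\dim(uZ\mathcal Y_J\mid u\mathcal NZ)\le k/8\qquad\text{for every }u\in\mathcal A^{1\times k}.$$

The third lemma concerns spaces that are approximately closed under multiplication by $Y$ and division by $\theta$. Such a space is almost contained in its product with $\theta$. If the errors are small, it also has a large dimension.

**Lemma 6.** *Let $n\ge2$, and let $\mathcal V\subseteq\mathcal U$ be real subspaces of $\mathcal A^J$, with $\theta^{n-1}e_i^T\in\mathcal U$ for all $i\in J$. Assume that*
$$\dim(\mathcal U\mid\mathcal V+\theta\mathcal U)\le\phi,\qquad\dim(v\mathcal Y_J\mid\theta\mathcal U)\le\eta\quad\text{for every }v\in\mathcal V .$$
*Then the following hold.*

*(a) $\dim(\mathcal U\mid\theta\mathcal U)\le\phi+\eta+k+n^3$.*

*(b) If $|J|-2\phi-\eta\ge k/2$, then $\dim\mathcal U\ge k(n-2)/8-\eta$.*

For an LFT of small order, part (a) limits the growth of a sequence of such spaces, while part (b) forces one of them to be large. Theorem 3 follows from this conflict.

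## V. A Numerical Example

To show the form of (2), take $n=3$ and $w=1$. Then
$$F_{3,1}=\begin{bmatrix}\theta^2b_1\\ \theta^2b_2+\theta y_{21}b_1\\ \theta^2b_3+\theta(y_{31}b_1+y_{32}b_2)+y_{32}y_{21}b_1\end{bmatrix}.$$
Each term is a path of the network, padded by a power of $\theta$. The GLFT supplies $\theta^n$ once and removes one factor at each visited unit. Theorem 3 says that, for wide levels, an LFT must instead spend on the order of $n$ internal variables per unit.

Now consider an artificial subsystem with one state, no internal input, and equations
$$\dot x=-x,\qquad y=x,\qquad z=F_{n,w}(p)\,x .$$
It is observable for every $p$. When $F_{n,w}$ is written in the form (1), the observability pencil of [5] becomes
$$\begin{bmatrix}\lambda+1&0\\-1&0\\-\Delta G&\Xi-\Delta H\end{bmatrix}.$$
It has full column rank exactly when $\Xi-\Delta H$ is invertible.

Let $w\ge n^2$. With (3), the pencil has $k+n+1$ columns and gives the right verdict whenever $\theta\neq0$. By Lemma 1 and Theorem 3, every representation of order below $nk/700$ has a singular $\Xi$. Its pencil then loses rank at $p=0$, although the subsystem is well defined and observable there. The well-posedness assumption of [5] excludes this point, and no choice of a small representation can restore it.

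For $n=7000$ and $w=n^2$, the guaranteed ratio of the two orders is about ten. The constant $700$ has not been optimized, and the result should be read as an asymptotic one.

## VI. Concluding Remarks

This paper has determined, up to an absolute constant, the largest saving of a GLFT over an LFT for polynomial matrices of a given degree. The saving is proportional to the degree. One repeated parameter is enough to produce it, and at least one is necessary.

Some questions are not settled here. In terms of $g=g(F)$ alone, the worst LFT order of a polynomial matrix is only placed between a constant multiple of $g^{4/3}$ and $g^2$. The examples have many outputs and many parameters. They give no separation for scalar functions, for a fixed number of parameters, or when $\Delta$ is required to be diagonal with scalar entries.

## Appendix: Proof of Some Technical Results

**Proof of Lemma 4.** The central step differentiates a sum of products on a subspace where one factor of each product becomes negligible. A device of this kind is used for branching programs in [8], [9].

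*Step 1: removing the parameters $b$.* Append the input of the LFT as one more internal variable. This gives
$$F_{n,w}=C\,[I-\theta X-T(Y)-S(b)]^{-1}e,$$
where the inverted matrix is $m\times m$, the matrices $C,X,e$ are constant, and $T,S$ are linear. All inverses below are formal power series. Put
$$R=[I-\theta X-T(Y)]^{-1},\qquad R_0=(I-\theta X)^{-1},\qquad V=\sum_{j=0}^{n-1}\theta^{n-1-j}Y^j .$$
The part of the representation that is linear in $b$ reads
$$Vb=CR\,S(b)\,Re . \tag{a.1}$$
Define an $m\times k$ matrix $B(\theta)$ by $B(\theta)b=S(b)R_0e$. Setting $Y=0$ in (a.1) gives $CR_0B=\theta^{n-1}I$.

Say that a power series in $(\theta,Y)$ *vanishes to order $N$ on* a subspace $\mathcal M\subseteq\mathcal Y$ if its restriction to $Y\in\mathcal M$ has no term of total degree below $N$. Let
$$\mathcal N_0=\{Y\in\mathcal Y:\;T(Y)X^ae=0\text{ for }0\le a<9n\}.$$
Its codimension is at most $9nm$. Since $Re-R_0e=RT(Y)R_0e$, equation (a.1) shows that $CRB-V$ vanishes to order $9n$ on $\mathcal N_0$.

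*Step 2: the modules.* Define
$$\Gamma(\theta,Y)=RB(\theta I-Y)-\theta R_0B,\qquad\mu(f)=fR_0B\bmod\theta^n .$$
Let $\mathcal W(\mathcal M,N)$ be the module of all $f\in\mathbb R[\theta]^{1\times m}$ for which $f\Gamma$ vanishes to order $N$ on $\mathcal M$. It can only grow when $\mathcal M$ shrinks or $N$ decreases. Put $\mathcal W^0=\mathcal W(\mathcal N_0,9n)$.

From $V(\theta I-Y)=\theta^nI$ we get $C\Gamma=(CRB-V)(\theta I-Y)$. Hence the rows of $C$ belong to $\mathcal W^0\cap\mathcal P_0$. Their images under $\mu$ are the vectors $\theta^{n-1}e_i^T$, which proves (a).

The identity $(I-\theta X)R=I+T(Y)R$ gives
$$(I-\theta X)\Gamma=T(Y)\Gamma+\big[\theta T(Y)R_0B-BY\big].$$
The bracket is linear in $Y$. Since $\Gamma(\theta,0)=0$, every term of $T(Y)\Gamma$ has degree at least two in $Y$.

Suppose that $f=q(I-\theta X)\in\mathcal W(\mathcal M,N)$, with $q$ polynomial and $N\ge n+1$. Then $\mu(f)=qB\bmod\theta^n$. Separating the degrees in $Y$ gives
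$$\mu(f)Y=\theta\,\mu(qT(Y))\quad\text{for all }Y\in\mathcal M, \tag{a.2}$$
$$qT(Y)\,\Gamma(\theta,Y)\ \text{ vanishes to order }N\text{ on }\mathcal M. \tag{a.3}$$

*Step 3: one round of restriction.* Put
$$\Psi(\mathcal M,N)=\dim\mathcal M+\dim\big(\mathcal W(\mathcal M,N)\cap\mathcal P_{\delta-1}\big).$$
Suppose that $\mathcal N_t$ and $\mathcal W^t=\mathcal W(\mathcal N_t,N)$ have been defined, where $t<8n$ and $N=9n-t\ge n+1$. Among the subspaces $\mathcal M\subseteq\mathcal N_t$ with
$$\Psi(\mathcal M,N-1)\ge\Psi(\mathcal N_t,N), \tag{a.4}$$
choose one of least dimension. This is possible because $\mathcal N_t$ satisfies (a.4). Set $\mathcal N_{t+1}=\mathcal M$ and $\mathcal W^{t+1}=\mathcal W(\mathcal M,N-1)$.

Let $q\in\mathcal P_{\delta-1}$ satisfy $q(I-\theta X)\in\mathcal W^t$, and put
$$\mathcal M'=\{Y\in\mathcal M:\;qT(Y)\in\mathcal W^{t+1}\}.$$
We claim that $\mathcal M'=\mathcal M$. Fix $Y'\in\mathcal M$ and differentiate (a.3) in the direction $Y'$. It follows that
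$$qT(Y')\,\Gamma+qT(Y)\,\partial_{Y'}\Gamma \tag{a.5}$$
vanishes to order $N-1$ on $\mathcal M$.

Take a basis $\{Y_\alpha\}$ of $\mathcal M'$. At $Y=\sum_\alpha y_\alpha Y_\alpha$, the second term of (a.5) equals
$$\sum_\alpha y_\alpha\,\partial_{Y'}\big(qT(Y_\alpha)\Gamma\big).$$
Each $qT(Y_\alpha)\Gamma$ vanishes to order $N-1$ on $\mathcal M$. Differentiation along $Y'\in\mathcal M$ loses at most one order, and the factor $y_\alpha$ restores it. So the second term of (a.5), and therefore also the first, vanishes to order $N-1$ on $\mathcal M'$. We have proved that
$$\mathcal W(\mathcal M',N-1)\supseteq\mathcal W^{t+1}+qT(\mathcal M).$$

The space $qT(\mathcal M)$ lies in $\mathcal P_{\delta-1}$. Its dimension modulo $\mathcal W^{t+1}\cap\mathcal P_{\delta-1}$ is exactly $\dim\mathcal M-\dim\mathcal M'$. Hence $\Psi(\mathcal M',N-1)\ge\Psi(\mathcal M,N-1)$, and minimality proves the claim.

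*Step 4: conclusion.* Put $\mathcal N=\mathcal N_{8n}$. The claim and (a.2) give (b). Chaining the inequalities (a.4) gives
$$\dim\mathcal N_0-\dim\mathcal N\le\dim\mathcal P_{\delta-1}=m\delta,$$
which proves the codimension bound. ◇

**Proof of Lemma 5.** For a subspace $E\subseteq\mathbb R^k$, let $\mathcal Y(E)$ consist of the matrices in $\mathcal Y$ with all columns in $E$. Let $\kappa(E)$ be the codimension of $\mathcal N\cap\mathcal Y(E)$ in $\mathcal Y(E)$. Choose $E$ to minimize
$$\kappa(E)+\frac w8\,(k-\dim E).$$
Comparison with $E=\mathbb R^k$ gives $k-\dim E\le k/8$.

Given $u\in\mathcal A^{1\times k}$, put $E'=\{z\in E:uz=0\}$. Its codimension in $E$ is at most $\dim\mathcal A=n$, so minimality gives $\kappa(E)-\kappa(E')\le k/8$. The kernel of $Y\mapsto uY$ on $\mathcal Y(E)$ is $\mathcal Y(E')$. Therefore
$$\dim u\mathcal Y(E)-\dim u\big(\mathcal N\cap\mathcal Y(E)\big)=\kappa(E)-\kappa(E')\le k/8. \tag{a.6}$$

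Let the columns $z_j$, $j\in J$, of $Z$ be the reduced echelon basis of $E$. Thus $z_j$ has entry one at position $j$, and zeros at all earlier positions and at all other positions in $J$. Let $\Pi$ be the matrix that selects the rows in $J$, so that $\Pi Z=I$.

For $\hat Y\in\mathcal Y_J$, put $Y=Z\hat Y\Pi$. Column $i$ of $Y$ is a combination of vectors $z_j$ with $\beta(j)>\beta(i)$, so $Y\in\mathcal Y(E)$. Also $uYZ=uZ\hat Y$. Hence $uZ\mathcal Y_J\subseteq u\mathcal Y(E)Z$, and (a.6) completes the proof. ◇

**Proof of Lemma 6.** Let $J_s$ be the set of indices of level $s$ in $J$. For $v\in\mathcal V$, let $\mathcal G_s\subseteq\mathcal A$ be the real span of the entries $v_i$ with $i\in J_s$. Write $\mathcal G_{>s}$ and $\mathcal G_{\ge s}$ for the corresponding sums over levels. By the definition of $\mathcal Y_J$,
$$v\mathcal Y_J=\bigoplus_{s=1}^n(\mathcal G_{>s})^{J_s}. \tag{a.7}$$

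*Part (a).* Regard the level $s$ part of a row vector as a real linear map $\mathbb R^{J_s}\to\mathcal A$. Choose $v\in\mathcal V$ generically, so that each of these $n$ maps has the maximal rank attained on $\mathcal V$.

By Lemma 2, the level $s$ part of any member of $\mathcal V$ maps the kernel of the level $s$ part of $v$ into $\mathcal G_s$. This kernel has codimension at most $n$, and $\dim(\mathcal A/\mathcal G_s)\le n$. So the maps with this property form a space that contains $(\mathcal G_s)^{J_s}$ with codimension at most $n^2$. Summing over the levels,
$$\dim\Big(\mathcal V\;\Big|\;\bigoplus_s(\mathcal G_{\ge s})^{J_s}\Big)\le n^3 .$$
The space (a.7) has codimension in $\bigoplus_s(\mathcal G_{\ge s})^{J_s}$ at most
$$w\sum_s\big(\dim\mathcal G_{\ge s}-\dim\mathcal G_{>s}\big)\le wn=k .$$
Hence $\dim(\mathcal V\mid\theta\mathcal U)\le n^3+k+\eta$, and (a) follows from the assumption on $\phi$.

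*Part (b).* Let $o_i$ be the least valuation of the $i$-th entry of a member of $\mathcal V$. A real vector space is not a finite union of proper subspaces, so some $v\in\mathcal V$ attains all these valuations at once. Use this $v$ in (a.7).

Let $\mathcal L$ and $\mathcal L'$ be the $\mathcal A$-modules generated by $\mathcal U$ and $\mathcal V$. The first assumption and Nakayama's lemma show that $\mathcal L/\mathcal L'$ is generated by at most $\phi$ elements. We now discard two kinds of indices.

First, the natural map $\mathcal A^J\to\bigoplus_i\mathcal A/(\theta^{o_i})$ annihilates $\mathcal L'$. The image of $\mathcal L$ therefore has at most $\phi$ generators. If $o_i=n$, the vector $\theta^{n-1}e_i^T\in\mathcal L$ gives a nonzero element of the $i$-th summand. By Lemma 3, at most $\phi$ indices have $o_i=n$.

Second, the natural map $\mathcal A^J\to\bigoplus_i\mathcal A/(\theta^{o_i+1})$ annihilates $\theta\mathcal L'$. The image of the module generated by $\theta\mathcal L$ and $v\mathcal Y_J$ therefore has at most $\phi+\eta$ generators. Suppose that $o_i<n$, and that some $j\in J$ has $\beta(j)>\beta(i)$ and $o_j\le o_i$. Then $v_je_i^T\in v\mathcal Y_J$ gives a nonzero element of the $i$-th summand. By Lemma 3, there are at most $\phi+\eta$ such indices $i$.

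Call the remaining indices of $J$ good, and let $h\ge k/2$ be their number. A good index $i$ satisfies $o_i<n$, and $o_i<o_j$ for every $j\in J$ of higher level. Thus entries of $v$ at good indices of distinct levels are nonzero and have distinct valuations, so they are linearly independent.

Each level has at most $w$ indices. Hence $\dim\mathcal G_{>s}$ is at least $1/w$ times the number of good indices above level $s$. There are at least $h(h-w)/2$ unordered pairs of good indices in different levels. By (a.7),
$$\dim v\mathcal Y_J\ge\frac{h(h-w)}{2w}\ge\frac{k(n-2)}8 .$$
Finally, $\dim\mathcal U\ge\dim\theta\mathcal U\ge\dim v\mathcal Y_J-\eta$. ◇

**Proof of Theorem 3.** Equation (3) gives $g(F_{n,w})\le k+n$. The recursion $v_0=b$, $v_j=Yv_{j-1}+b\,\theta^j$ ends with $v_{n-1}=F_{n,w}$. Together with the powers $\theta,\dots,\theta^{n-1}$, it gives an LFT of order $nk+n-1$.

Setting $Y=0$ shows that the entries of $F_{n,w}$ are linearly independent modulo constants. The matrix $C$ in (1) must therefore have rank $k$, so both orders are at least $k$. This proves the theorem for $n\le700$.

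Let $n>700$, and suppose that there is an LFT of order $m-1<nk/700$. Put $\delta=\lfloor n/40\rfloor$. Then $\delta\ge17$ and $n<40(\delta+1)\le720\delta/17$. Since $nk\ge n^4$, it follows that
$$m\le\frac{nk}{678}\le\frac{\delta k}{16}\le\frac{nk}{640}. \tag{a.8}$$
Apply Lemma 4. The codimension of $\mathcal N$ is at most $10nm\le n^2k/64\le kw/64$, so Lemma 5 provides $J$ and $Z$.

*Step 1: choice of a round.* For $0\le d\le\delta$, put
$$\mathcal U^t_d=\mu(\mathcal W^t\cap\mathcal P_d)\,Z\subseteq\mathcal A^J .$$
These spaces increase with $t$ and have dimension at most $nk$. Hence there is a $t<8n$ for which the numbers $\epsilon_d=\dim\mathcal U_d^{t+1}-\dim\mathcal U^t_d$ satisfy $\sum_{d=1}^\delta\epsilon_d\le\delta k/8$. Fix this $t$, and write
$$\mathcal W_d=\mathcal W^t\cap\mathcal P_d,\qquad\mathcal Q_d=\mathcal W^t\cap\mathcal P_{d-1}(I-\theta X),$$
$$\mathcal U_d=\mu(\mathcal W_d)Z,\qquad\mathcal V_d=\mu(\mathcal Q_d)Z .$$

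By Lemma 4(a), every $\mathcal U_d$ contains $\theta^{n-1}e_i^T$ for $i\in J$. By Lemma 4(b), $\mu(f)\mathcal NZ\subseteq\theta\,\mathcal U_d^{t+1}$ for $f\in\mathcal Q_d$. Put $\eta_d=k/8+\epsilon_d$ for $d\ge1$. Since $\mathcal V_0=0$, we may put $\eta_0=0$. Lemma 5 now gives
$$\dim(v\mathcal Y_J\mid\theta\mathcal U_d)\le\eta_d\quad(v\in\mathcal V_d),\qquad\sum_{d=0}^\delta\eta_d\le\frac{\delta k}4 . \tag{a.9}$$

*Step 2: two counts bounded by $m$.* The space $\mathcal P_{d-1}(I-\theta X)$ has codimension $m$ in $\mathcal P_d$. Therefore $\gamma_d=\dim(\mathcal W_d/\mathcal Q_d)\le m$.

Multiplication by $\theta$ induces an injection $\mathcal W_{d-1}/\mathcal Q_{d-1}\to\mathcal W_d/\mathcal Q_d$. Indeed, $\theta f=q(I-\theta X)$ forces $q(0)=0$, and then $f=(q/\theta)(I-\theta X)$. This implication would fail with a singular matrix in place of $I$. With $\gamma_{-1}=0$ and $\phi_d=\gamma_d-\gamma_{d-1}\ge0$, we obtain
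$$\dim(\mathcal U_d\mid\mathcal V_d+\theta\mathcal U_d)\le\phi_d,\qquad\sum_{d=0}^\delta\phi_d\le m. \tag{a.10}$$

Next, let $\mathcal C_d\subseteq\mathbb R^{1\times m}$ be the space of coefficients of $\theta^d$ in the members of $\mathcal W_d$, and put $\mathcal W_{-1}=0$ and $\mathcal C_{-1}=0$. The spaces $\mathcal C_d$ increase with $d$, and
$$\nu_d:=\dim(\mathcal W_d\mid\mathcal W_{d-1}+\theta\mathcal W_{d-1})=\dim\mathcal C_d-\dim\mathcal C_{d-1},\qquad\sum_{d=0}^\delta\nu_d\le m. \tag{a.11}$$

*Step 3: an upper bound on $\dim\mathcal U_\delta$.* By (a.9) and (a.10), Lemma 6 applies to each pair $\mathcal V_d\subseteq\mathcal U_d$. Since $n^3\le k$, part (a) gives
$$\dim\mathcal U_{d+1}\le\dim(\mathcal U_d+\theta\mathcal U_d)+\nu_{d+1}\le\dim\mathcal U_d+\phi_d+\eta_d+2k+\nu_{d+1}.$$
Also $\dim\mathcal U_0\le\nu_0$. Summing and using (a.8)–(a.11),
$$\dim\mathcal U_\delta\le2m+\frac{\delta k}4+2\delta k\le\frac{19\,\delta k}8 . \tag{a.12}$$

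*Step 4: a lower bound on $\dim\mathcal U_\delta$.* By (a.8)–(a.10), some $d\in\{1,\dots,\delta\}$ satisfies $2\phi_d+\eta_d\le3k/8$. Since $|J|\ge7k/8$, Lemma 6(b) applies, and
$$\dim\mathcal U_\delta\ge\dim\mathcal U_d\ge\frac{k(n-2)}8-\frac{3k}8=\frac{k(n-5)}8 .$$
With (a.12), this gives $n-5\le19\delta\le19n/40$, which is false for $n>700$. Hence $\ell(F_{n,w})\ge nk/700$. ◇

## References

[1] Y. Cheng and B. De Moor, "A multidimensional realization algorithm for parametric uncertainty modeling problems," *Proc. 32nd IEEE Conf. Decision and Control*, 1993.

[2] C. M. Belcastro, "On the numerical formulation of parametric linear fractional transformation (LFT) uncertainty models for multivariate matrix polynomial problems," NASA/TM-1998-206939, 1998.

[3] E. Fornasini and G. Marchesini, "Doubly-indexed dynamical systems: State-space models and structural properties," *Math. Systems Theory*, vol. 12, 1978.

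[4] S. Hecker and A. Varga, "Generalized LFT-based representation of parametric uncertain models," *European J. Control*, vol. 10, 2004.

[5] T. Zhou, "Regularity/controllability/observability of an NDS with descriptor form subsystems and generalized LFTs," arXiv:1903.06018, 2019.

[6] V. Strassen, "Vermeidung von Divisionen," *J. Reine Angew. Math.*, vol. 264, 1973.

[7] E. Kaltofen and P. Koiran, "Expressing a fraction of two determinants as a determinant," *Proc. ISSAC*, 2008.

[8] M. Kumar, "A quadratic lower bound for homogeneous algebraic branching programs," *Computational Complexity*, vol. 28, 2019.

[9] P. Chatterjee, M. Kumar, A. She and B. L. Volk, "A quadratic lower bound for algebraic branching programs and formulas," arXiv:1911.11793, 2019.

[10] M. Bläser, C. Ikenmeyer, M. Mahajan, A. Pandey and N. Saurabh, "Algebraic branching programs, border complexity, and tangent spaces," arXiv:2003.04834, 2020.

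[11] K. Sheshadri, "Determinant boundaries and gaps in determinantal complexity," arXiv:2611.03554, 2026.

[12] J. Volčič, "Matrix coefficient realization theory of noncommutative rational functions," *J. Algebra*, vol. 499, 2018.

[13] H. Flanders, "On spaces of linear transformations with bounded rank," *J. London Math. Soc.*, vol. 37, 1962.
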